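# A cube-root threshold for the dominance of stacked Grenander and rearrangement estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constants, how small the atoms of a discrete distribution must be to guarantee that the cross-validated stacked Grenander and rearrangement estimators have smaller squared $\ell_2$-risk than the empirical estimator. Both are strictly better for every sample size $n\ge2$ and every distribution on $\mathbb N$, monotone or not, whose largest probability is at most $cn^{-1/3}$. The guaranteed improvement has the best order that any estimator can attain on this class. The exponent is sharp. For each of the two estimators and every $k$ we construct a distribution, with largest probability of order $1/k$, at which stacking is strictly better for $2\le n\le ck^3$ and strictly worse for all $n\ge Ck^3$. The excess risk there has order $k^{-1/2}n^{-3/2}$, and we find its leading constant.

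## 1. Introduction

This work starts from a numerical finding of Pastukhov [13]. He mixed the empirical estimator of a probability mass function (p.m.f.) on $\mathbb N$ with the Grenander or the rearrangement estimator of Jankowski and Wellner [9], and chose the mixture parameter by leave-one-out cross-validation. He proved consistency and the $\sqrt n$-rate, and showed that stacking cannot increase the error at a decreasing p.m.f. In his simulations the stacked Grenander estimator beat the empirical estimator even at increasing and bimodal distributions. Similar behaviour of a related estimator is reported in [14]. Neither paper proves a risk improvement outside the monotone cone.

An improvement at every p.m.f. is impossible, because the empirical estimator is admissible on each finite support, cf. [1, 10, 12]. Admissibility does not tell us where the exceptions lie. For shrinkage towards a fixed probability vector, Fienberg and Holland [7] obtained risk expansions when the number of cells grows with $n$, and Stone [17] introduced the cross-validated weight. Bhattacharya and Oliver [4] showed that Dirichlet Bayes estimators beat the empirical estimator on most of a high-dimensional simplex.

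For Gaussian means, shrinkage tuned by an unbiased risk estimate dominates the maximum likelihood estimator once the dimension exceeds a small constant, cf. [18]. Local asymptotic dominance in a fixed dimension is proved in [8] for shrinkage towards equality constraints, and in [2] for inequality constraints. These results suggest that stacking should help whenever enough constraints are active.

We find a different criterion. For either stacked estimator, let $m_n$ be the infimum of $\|p\|_\infty$ over all p.m.f. $p$ at which it fails to have strictly smaller squared $\ell_2$-risk than the empirical estimator. Our main result is
$$
c\,n^{-1/3}\le m_n\le C\,n^{-1/3}\qquad\text{for all } n\ge2. \tag{1.1}
$$
When $n\|p\|_\infty^3\to0$, we also obtain the exact first-order gain, with no assumption on the shape or support of $p$. In this range the gain of the stacked Grenander estimator is, to first order, at least that of the stacked rearrangement estimator, as the simulations of [13] indicate.

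The upper bound in (1.1) comes from explicit distributions on $3k$ cells. In the Grenander case at least $k$ constraints are active for every sample, and yet stacking is harmful for all $n\ge Ck^3$. The cause is a correlation between the sampling error and the numerator of the cross-validated weight. In the dominance theorem of [2], by contrast, the numerator is assumed to converge to a constant.

Section 2 fixes the notation, and Section 3 expresses the mixture parameter through leave-one-out degrees of freedom. Section 4 proves dominance below the threshold and bounds what other estimators can gain. Section 5 contains the counterexamples, and Section 6 a short discussion. Auxiliary facts and the proofs of the technical lemmas are collected in the Appendix.

## 2. Statement of the problem and notation

Let $z_1,\dots,z_n$, with $n\ge2$, be independent draws from a p.m.f. $p$ on $\mathbb N=\{0,1,\dots\}$. The vector of counts is $x=\sum_i e_{z_i}$, where $e_j$ is the $j$th unit vector. We write
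$$
\lambda=np,\qquad \xi=x-\lambda,\qquad M=\|p\|_\infty,\qquad L=nM,\qquad \Lambda=\max(L,n^{1/3}).
$$
The $\ell_2$-norm is $\|\cdot\|$, and $\|X\|_{\mathbb P}=(\mathbb EX^2)^{1/2}$ for a random variable $X$. The letters $c,C$ denote positive constants that may change from line to line. They, and the constants implicit in $\asymp$, are absolute unless stated otherwise.

The map $h$ is either the projection $\Pi$ onto the cone of decreasing sequences in $\ell_2$, or the decreasing rearrangement $\mathrm{rear}$. We put $f(v)=v-h(v)$ and
$$
\rho=2\ \text{ if } h=\Pi,\qquad \rho=1\ \text{ if } h=\mathrm{rear}.
$$
With $\hat p_n=x/n$ and $\hat h_n=h(x)/n$, the stacked estimator is
$$
\hat\phi_n=\beta\hat h_n+(1-\beta)\hat p_n .
$$
By Theorem 1 of [13], the cross-validated parameter $\beta$ is $b_n/a_n$ truncated to $[0,1]$, where
$$
a_n=\frac{\|f(x)\|^2}{n^2},\qquad
b_n=\frac{\langle x,f(x)\rangle}{n^2}-\frac1{n(n-1)}\sum_{j:\,x_j>0}x_jf_j(x-e_j).
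$$
If $a_n=0$, the estimator does not depend on $\beta$, and we set $\beta=1$. The risk of an estimator $\tilde p$ is $R(\tilde p)=\mathbb E\|\tilde p-p\|^2$. We study the gain
$$
G_n(p)=R(\hat p_n)-R(\hat\phi_n).
$$

Throughout, $y$ and $y'$ are the count vectors of $n-1$ and $n-2$ observations, $\zeta=y-\lambda$, and $z,z'$ are further independent draws from $p$. For a function $u$ of the counts, $\partial_ju(y)=u(y+e_j)-u(y)$.

## 3. The mixture parameter and degrees of freedom

For a map $u$ from count vectors to $\ell_2$, define
$$
D_u=\sum_{j:\,x_j>0}x_j\{u_j(x)-u_j(x-e_j)\},
$$
and let $D=D_h$. This is a discrete, weighted analogue of the degrees of freedom of isotonic regression, cf. [11]. It does not change if a constant vector is added to $u$. Put
$$
A=\|f(x)\|^2,\qquad B=\frac{n(n-D)-\rho A/2}{n-1},\qquad Q=\langle\xi,f(x)\rangle. \tag{3.1}
$$

**Lemma 1.** *If $A>0$, then $\beta$ is $B/A$ truncated to $[0,1]$. Moreover, $B\le2n$, $\beta A\le 2n$, and*
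$$
n^2G_n(p)=\mathbb E[2\beta Q-\beta^2A]. \tag{3.2}
$$

**Proof.** By Lemma 6(iii) in the Appendix, $\langle x,f(x)\rangle=\rho A/2$. Hence $\sum_jx_jf_j(x-e_j)=\rho A/2-n+D$, which gives $n^2b_n=B$. Since $h$ preserves order, $D\ge0$, and the two inequalities follow. Finally, $n(\hat\phi_n-p)=\xi-\beta f(x)$ gives (3.2). $\square$

Both halves of (1.1) rest on the next bound. It is a multinomial counterpart of the Gaussian bound of Bellec and Zhang [3, Theorem 2.2] for the variance of a divergence. Its proof uses the leave-two-out device of Rogers and Wagner [16] and Devroye and Wagner [6].

**Lemma 2.** *Let $u$ be a bounded $\ell_2$-valued map on the count vectors of at most $n$ observations from $p$. Then*
$$
\operatorname{Var}D_u\le C\Big\{L\,\mathbb E\|u(y)\|^2+n(1+L)\,\mathbb E\big[\|\partial_zu(y)\|^2+\|\partial_zu(y')\|^2\big]+n\,\mathbb E\langle\zeta,\partial_zu(y)\rangle^2\Big\}.
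$$
*Also, $|\mathbb ED-\mathbb E\langle\xi,h(x)\rangle|\le L$.*

**Proof.** See the Appendix. $\square$

## 4. Risk properties of the estimators

### 4.1. Dominance below the threshold

We need two properties of the constrained estimators. Neither requires $p$ to be monotone.

**Lemma 3.** *Let $\bar h=\Pi(\lambda)$ if $h=\Pi$, and $\bar h=\mathbb Eh(x)$ if $h=\mathrm{rear}$. Along any sequence of pairs $(n,p)$ with $n\to\infty$ and $nM^3\to0$,*
$$
\mathbb E\|h(x)-\bar h\|^2=o(n)\qquad\text{and}\qquad \mathbb ED=o(n).
$$

**Lemma 4.** *If $M\le n^{-1/3}$, then $\operatorname{Var}D\le Cn^{5/3}$.*

Both lemmas are proved in the Appendix.

**Theorem 1.** *For every $\varepsilon>0$ there is $c_\varepsilon>0$ such that, for both stacked estimators, all $n\ge2$ and all $p$ with $\|p\|_\infty\le c_\varepsilon n^{-1/3}$,*
$$
\frac{1-\varepsilon}{n\{1+nR(\hat h_n)\}}\le G_n(p)\le\frac{1+\varepsilon}{n\{1+nR(\hat h_n)\}}.
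$$
*For the stacked Grenander estimator the same holds with $\|p-\Pi(p)\|^2$ in place of $R(\hat h_n)$.*

**Proof.** It suffices to prove asymptotic equivalence along every sequence $(n,p)$ with $nM^3\to0$. Passing to a subsequence, we may assume that $n\to\infty$ or that $n$ is constant.

First, let $n\to\infty$, so that $\Lambda=o(n^{2/3})$. Put
$$
u=h(x)-\bar h,\quad F=\lambda-\bar h,\quad \alpha=n+\|F\|^2,\quad Z=\langle\xi,F\rangle,\quad S=1+\|\xi\|^2/n .
$$
Then $f(x)=F+\xi-u$. Since $h$ is a contraction, $\|u\|\le\|\xi\|+\sqrt n$. Both $\|\lambda\|^2$ and $\|\bar h\|^2$ are at most $\mathbb E\|x\|^2\le n(1+L)$. Together with Lemma 7(ii), this gives
$$
\alpha\le Cn\Lambda,\qquad \mathbb EZ=0,\qquad \mathbb EZ^2\le L\alpha,\qquad \mathbb ES\to2,\qquad \operatorname{Var}S\le Cn^{-1/3}. \tag{4.1}
$$
We have $A\le C\alpha S$, so $\|A\|_{\mathbb P}\le Cn\Lambda$. By (3.1) and Lemmas 3 and 4,
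$$
\bar B:=\mathbb EB=(1+o(1))n,\qquad \operatorname{Var}B\le Cn^{5/3}. \tag{4.2}
$$

Next, we bound the fluctuations of $\beta$. Let $A'=\max(A,\bar B)$. Considering the cases $A\ge\bar B$ and $A<\bar B$ separately, we get
$$
\Big|\beta-\frac{\bar B}{A'}\Big|\le\frac{|B-\bar B|}{A'},\qquad \beta\le\frac{2n}{A'}.
$$
The triangle inequality gives $|\sqrt{A'}-\sqrt\alpha|\le2\|\xi\|+3\sqrt n$, and eventually $A'\ge n/2$. Therefore $\alpha/A'\le CS$, and
$$
\alpha\beta/n\le CS. \tag{4.3}
$$
On the event $\{S\le3\}$ we have $A'\asymp\alpha$ and $|1/A'-1/\alpha|\le C\sqrt n\,\alpha^{-3/2}$. On its complement we use (4.3) and the bound $\mathbb E[S^2;S>3]\le9\operatorname{Var}S$, which holds because $\mathbb ES\le2$. Altogether,
$$
\|\beta-\bar B/\alpha\|_{\mathbb P}\le C\{n^{5/6}/\alpha+(n/\alpha)^{3/2}\}.
$$
As $Z$ is centred, the Cauchy–Schwarz inequality and (4.1) yield
$$
|\mathbb E\beta Z|\le C\,\frac{n^2}{\alpha}\big(\Lambda n^{-2/3}+\sqrt M\big)=o(n^2/\alpha). \tag{4.4}
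$$

For the remaining terms of (3.2), note that
$$
Q-Z=\|\xi\|^2-\langle\xi,u\rangle,\qquad \|F+\xi\|^2=\alpha+2Z+(\|\xi\|^2-n).
$$
By Lemma 3, (4.1) and (4.2), the variables $(Q-Z)/n$, $A/\alpha$ and $B/n$ tend to one in probability. Since $\alpha\ge n$, so do $\alpha\beta/n$ and $\beta A/n$. The variables $(Q-Z)/n$, $\alpha\beta/n$ and $\beta A/n$ are bounded in absolute value by $CS$, and $S^2$ is uniformly integrable. Hence these three converge in mean square, and
$$
\mathbb E[2\beta(Q-Z)-\beta^2A]=(1+o(1))\,n^2/\alpha .
$$
With (4.4), this proves $G_n(p)=(1+o(1))/\alpha$. If $h=\Pi$, then $\alpha=n+n^2\|p-\Pi(p)\|^2$. In both cases Lemma 3 gives
$$
n+n^2R(\hat h_n)=n+\mathbb E\|F-u\|^2=(1+o(1))\alpha .
$$

Finally, let $n$ be constant, so that $M\to0$ and $\|\lambda\|\to0$. With probability tending to one, the observations are distinct and exceed any given number. If $h=\Pi$, then $\|h(x)\|\to0$ and $(D,A,B,Q)\to(0,n,n,n)$ in probability. If $h=\mathrm{rear}$, then $\|h(x)\|^2\to n$ and $(D,A,B,Q)\to(0,2n,n,n)$. All these variables are bounded. Hence $(nG_n(p),nR(\hat h_n))$ tends to $(1,0)$ in the first case and to $(1/2,1)$ in the second. Also $\|p-\Pi(p)\|\to0$, which completes the proof. $\square$

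**Corollary 1.** *There is $c>0$ such that, for $n\ge2$ and $\|p\|_\infty\le cn^{-1/3}$, both stacked estimators satisfy*
$$
G_n(p)\ge\frac1{4n(1+n\|p\|_\infty)}. \tag{4.5}
$$
*As $n\|p\|_\infty^3\to0$, the gain of the stacked rearrangement estimator is at most $1+o(1)$ times the gain of the stacked Grenander estimator.*

**Proof.** We have $n^2R(\hat h_n)\le\mathbb E\|x\|^2+\|\lambda\|^2\le n+2nL$, so (4.5) follows from Theorem 1 with $\varepsilon=1/2$. The rearrangement estimator is decreasing, so its risk is at least $\|p-\Pi(p)\|^2$. This gives the second claim. $\square$

### 4.2. Limits for other estimators and other weights

The order in (4.5) is the best possible. Moreover, no choice of the mixture parameter extends such a bound by more than a logarithmic factor in $\|p\|_\infty$.

**Theorem 2.**

(i) *For every $n$, every $M_0\in(0,1]$ and every estimator $\tilde p$, there is $p$ with $\|p\|_\infty\le M_0$ and*
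$$
R(\hat p_n)-R(\tilde p)\le\frac C{n(1+nM_0)}.
$$

(ii) *For all large $n$ there is $p$ with $\|p\|_\infty\le C(n^{-1}\log n)^{1/3}$ at which no mixture of $\hat p_n$ and $\hat h_n$ gains more than $2n^{-8/3}$, even if its weight depends on both the data and $p$.*

**Proof.** (i) We use the classical link between Bayes risk and the Fisher information of the prior, cf. [5]. Let $m=\lceil e/M_0\rceil$, and let $\theta_0,\dots,\theta_{m-1}$ be independent with density $\varphi(t)=2\sin^2(\pi t)$ on $[0,1]$. Take $p_j$ proportional to $e^{\theta_j}$ for $j<m$, so that $\|p\|_\infty\le M_0$.

The derivative of the log-likelihood in $\theta_j$ is $\xi_j$. Integration by parts gives $\mathbb E[\xi_j\mid x]=-\mathbb E[(\varphi'/\varphi)(\theta_j)\mid x]$. The prior average of the gain is maximised by the posterior mean, for which it equals
$$
n^{-2}\,\mathbb E\big\|\mathbb E[\xi\mid x]\big\|^2\le \frac m{n^2}\int_0^1\frac{\varphi'^2}{\varphi}=\frac{4\pi^2m}{n^2}.
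$$
The gain is also at most $R(\hat p_n)\le1/n$, and (i) follows.

(ii) Let $k=\lfloor\{n/(12\log n)\}^{1/3}\rfloor$ and $p_j=2(k-j)/\{k(k+1)\}$ for $j<k$. Chernoff's bound gives, for $j<k$,
$$
\mathbb P(x_{j+1}>x_j)\le e^{-n(\sqrt{p_j}-\sqrt{p_{j+1}})^2}\le e^{-n/(4k^3)}\le n^{-3}.
$$
Thus every mixture equals $\hat p_n$ outside an event of probability at most $kn^{-3}$. The loss of $\hat p_n$ never exceeds $2$. $\square$

## 5. Distributions at which stacking fails

For $k\ge1$ and $1\le s\le k$, let
$$
w_s=\frac{2(2k+1-s)}{(1+\rho)k(3k+1)},\qquad q=\frac\rho{1+\rho}.
$$
Define a p.m.f. on $\{0,\dots,3k-1\}$ by
$$
p^{(k)}=\begin{cases}(0,2w_1,w_1,\ 0,2w_2,w_2,\ \dots,\ 0,2w_k,w_k), & h=\Pi,\\[2pt]
(0,w_1,\ 0,w_2,\ \dots,\ 0,w_k,\ \ w_1,w_2,\dots,w_k), & h=\mathrm{rear}.\end{cases}
$$
In both cases $1/(2k)\le\|p^{(k)}\|_\infty\le1/k$.

**Theorem 3.** *As $n/k^3\to\infty$, uniformly in $k\ge1$,*
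$$
G_n(p^{(k)})=-(1+o(1))\sqrt{\frac q{2\pi}}\ \frac{\sum_sw_s^{5/2}}{\sum_sw_s^2}\ n^{-3/2}.
$$
*In particular, $G_n(p^{(k)})\le-ck^{-1/2}n^{-3/2}$ for all $k\ge1$ and $n\ge Ck^3$.*

For example, at $p=(0,2/3,1/3)$ the risk of the stacked Grenander estimator exceeds that of the empirical estimator by $(1+o(1))\,n^{-3/2}/(3\sqrt\pi)$.

For the proof, let $p=p^{(k)}$, $v_s=nw_s$ and $\eta=k^3/n\to0$. Then
$$
v_s\asymp L\asymp n/k,\qquad k^2/L\asymp\eta,\qquad L\ge cn^{2/3}.
$$
The support of $p$ consists of $k$ pairs of cells. Pair $s$ has counts $X_s$ and $Y_s$ with means $\rho v_s$ and $v_s$. When $h=\mathrm{rear}$, we take $Y_s=x_{2s-1}$ and $X_s=x_{2k+s-1}$.

Put $T_s=X_s+Y_s$ and $U_s=X_s-qT_s$. Given $T=(T_1,\dots,T_k)$, the $X_s$ are independent with laws $\mathrm{Bin}(T_s,q)$. The distributions are designed so that the sign of $U_s$ switches $D$ by about $v_s$. More precisely, let
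$$
H=\sum_sv_s\big\{\mathbf 1(U_s>0)-\mathbb P(U_s>0\mid T)\big\}.
$$

**Lemma 5.** *As $\eta\to0$, $\ \|D-\mathbb ED-H\|_{\mathbb P}=o(\sqrt{nL})$.*

**Proof.** See the Appendix. $\square$

**Proof of Theorem 3.** Here we set $F=f(\lambda)$, $\alpha=\|F\|^2$ and $Z=\langle\xi,F\rangle$. The vector $F$ equals $v_s$ in the cell of $X_s$, zero in the cell of $Y_s$, and $-v_s$ in the $s$th empty cell. Hence
$$
\alpha=2\sum_sv_s^2\asymp nL,\qquad Z=\sum_sv_s(X_s-\rho v_s),\qquad \|Z\|_{\mathbb P}\le CL\sqrt n .
$$
Since $\|f(x)-F\|\le2\|\xi\|$ and $\mathbb E\|\xi\|^4\le Cn^2$, we also have
$$
|Q-Z|\le2\|\xi\|^2,\qquad \|A-\alpha\|_{\mathbb P}\le C\sqrt{n\alpha}. \tag{5.1}
$$

First, we compute $\mathbb EHZ$. The variable $Z-\sum_sv_sU_s$ is a function of $T$, and $\operatorname{Var}U_s=qv_s$. Conditional independence and the binomial central limit theorem give $\|H\|_{\mathbb P}\le C\sqrt{nL}$ and
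$$
\mathbb EHZ=\sum_sv_s^2\,\mathbb E(U_s)_+=(1+o(1))\sqrt{\frac q{2\pi}}\sum_sv_s^{5/2}\asymp nL^{3/2}. \tag{5.2}
$$

Second, we show that the truncation of $\beta$ can be ignored. Let $\Omega=\{|\xi_j|\le\delta\lambda_j\text{ for all }j\}$, where $\delta>0$ is a small absolute constant. By Chernoff's bound, $\mathbb P(\Omega^c)\le4ke^{-cL}$, which is smaller than any power of $n$. All variables below are bounded by powers of $n$, so $\Omega^c$ contributes negligibly.

Consider the removal of one observation from the cell of $X_s$. If $h=\Pi$, this cell always shares its fitted value with the empty cell before it, so that value drops by at most $1/2$. If $h=\mathrm{rear}$, the fitted value in this cell is always zero. In any other cell a removal lowers the fitted value by at most one. Therefore $n-D\ge\sum_sX_s/\rho$. On $\Omega$ we obtain
$$
n(n-D)\ge\frac{(1-\delta)n^2}{1+\rho},\qquad |A/\alpha-1|\le C\delta,\qquad \frac{\rho\alpha}2\le\rho\Big(\sum_sv_s\Big)^2=\frac{q\,n^2}{1+\rho}.
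$$
As $q\le2/3$ and $\alpha/n\to\infty$, a small choice of $\delta$ gives $0<B\le2n<A$ on $\Omega$. Thus $\beta=B/A$ there.

Third, we linearise $\beta$. On $\Omega$ we have $|\alpha\beta-B|\le Cn|A-\alpha|/\alpha$. By (5.1), the right side has $\|\cdot\|_{\mathbb P}$-norm at most $Cn/\sqrt L=o(\sqrt{nL})$. Further,
$$
B-\mathbb EB=-\frac n{n-1}(D-\mathbb ED)-\frac{\rho(A-\mathbb EA)}{2(n-1)},
$$
and the last term has norm at most $C\sqrt L$. Lemma 5 now yields $\|\alpha\beta-\mathbb EB+H\|_{\mathbb P}=o(\sqrt{nL})$. Since $\mathbb EZ=0$,
$$
\alpha\,\mathbb E\beta Z=-\mathbb EHZ+o(nL^{3/2}).
$$

Finally, $\alpha\beta\le Cn$ on $\Omega$, and $\beta A\le2n$. By (5.1),
$$
\alpha\,\mathbb E\big|2\beta(Q-Z)-\beta^2A\big|\le Cn^2\asymp\sqrt\eta\,nL^{3/2}.
$$
Hence (3.2) and (5.2) give $n^2G_n(p)=-(2+o(1))\,\mathbb EHZ/\alpha$, which is the stated formula. $\square$

**Corollary 2.** *For each stacked estimator and every $k$, the gain at $p^{(k)}$ is positive for $2\le n\le ck^3$ and negative for all $n\ge Ck^3$. Furthermore, (1.1) holds.*

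**Proof.** The first claim combines Corollary 1 and Theorem 3. The lower bound in (1.1) is Corollary 1. For the upper bound, take $k=\lfloor(n/C)^{1/3}\rfloor$ when $n\ge C$. For the remaining $n$, the point mass at zero has zero gain, so $m_n\le1$. $\square$

## 6. Conclusion and discussion

The advantage of stacking observed in [13] holds uniformly over all distributions with atoms below $cn^{-1/3}$, and this range can be enlarged by at most a constant factor. Beyond it, a large number of active constraints does not guarantee an improvement. The empty cells in our examples are only a convenience. Since $G_n$ is continuous on the simplex in $\ell_1$, for each $n\ge Ck^3$ there are distributions of full support near $p^{(k)}$ with negative gain.

The threshold is a property of these stacked estimators. If a bound $\|p\|_\infty\le M_0\le1/2$ is known, then $(1-t)\hat p_n$ with $t=1/\{4(1+nM_0)\}$ gains at least $t/(2n)-t^2M_0\ge t/(4n)$. This estimator, which is not a p.m.f., attains the order in Theorem 2(i) for every $n$.

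Our constants are not explicit, so we make no numerical claim about the sample sizes simulated in [13]. We do not know whether $n^{1/3}m_n$ converges. The corresponding thresholds for $\ell_1$-loss, and for convex or log-concave constraints, are also not addressed here.

## 7. Appendix

We first record the properties of $h$ and of the multinomial distribution that the proofs use.

**Lemma 6.** *Let $v,w$ be nonnegative summable sequences.*

(i) *The map $h$ is positively homogeneous, and it preserves sums and coordinatewise order. Hence $\partial_jh(y)$ is a probability vector.*

(ii) *$\|h(v)-h(w)\|_r\le\|v-w\|_r$ for $1\le r\le\infty$. Also $\|\Pi v-\Pi w\|^2\le\langle v-w,\Pi v-\Pi w\rangle$.*

(iii) *$\langle v,f(v)\rangle=\rho\|f(v)\|^2/2$.*

(iv) *$|\langle\zeta,\partial_j\Pi(y)\rangle|\le\zeta_j^*$, where $\zeta^*_j$ is the supremum of the averages of $|\zeta|$ over finite intervals containing $j$. Moreover, $\|\zeta^*\|_r\le C\|\zeta\|_r$ for $r=2,4$.*

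(v) *$\partial_j\mathrm{rear}(y)=e_J$, where $J=\#\{l:y_l>y_j\}$, and $\mathrm{rear}(y)_J=y_j$.*

**Proof.** Statements (i) and (ii) are standard properties of isotonic regression, sorting and convex projection, cf. [9, 15]. Statement (iii) follows from $\langle\Pi v,v-\Pi v\rangle=0$ and $\|\mathrm{rear}(v)\|=\|v\|$. Statement (v) is immediate for integer vectors.

For (iv), recall that $\Pi$ averages its argument over consecutive blocks. The path $t\mapsto\Pi(y+te_j)$ is therefore piecewise linear, and each of its slopes is the uniform distribution on an interval containing $j$. Integration over $t\in[0,1]$ gives the first inequality. The second is the Hardy–Littlewood maximal inequality. $\square$

We use the Efron–Stein inequality in the form
$$
\operatorname{Var}\Phi(x)\le n\,\mathbb E\{\partial_z\Phi(y)\}^2. \tag{7.1}
$$
For $I\subset\mathbb N$, write $v(I)=\sum_{j\in I}v_j$, and let $v_I$ be the restriction of $v$ to $I$.

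**Lemma 7.**

(i) *$\mathbb E\zeta_j^2\le C\lambda_j$ and $\mathbb E\zeta_j^4\le C\lambda_j(1+\lambda_j)$. The same bounds hold for $\xi$ and $y'-\lambda$. Also $\mathbb E\|x\|_\infty\le C\Lambda$.*

(ii) *$\mathbb E\|\xi_I\|^2=\sum_{j\in I}\lambda_j(1-p_j)$ and $\operatorname{Var}\|\xi_I\|^2\le C\lambda(I)(1+L)$.*

(iii) *For $i\ne j$ and integer $m\ge0$, $\ \mathbb P(y_i=y_j\mid y_i+y_j=2m)\le(1+m)^{-1/2}$.*

**Proof.** The moment bounds in (i) are those of the binomial distribution. They give $\mathbb E\|x\|_\infty\le L+\mathbb E\|\xi\|_4\le L+C(n\Lambda)^{1/4}\le C\Lambda$. For (ii), apply (7.1), where the increment is $(2\zeta_z+1)\mathbf 1(z\in I)$. The probability in (iii) is at most $\binom{2m}m4^{-m}\le(1+m)^{-1/2}$. $\square$

**Proof of Lemma 2.** Let $x^i=x-e_{z_i}$ and $\psi_i=\langle e_{z_i}-p,u(x^i)\rangle$. Direct expansion gives
$$
D_u=\langle\xi,u(x)\rangle-\sum_i\psi_i+\sum_i\langle p,\partial_{z_i}u(x^i)\rangle. \tag{7.2}
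$$
Each $\psi_i$ is centred given the other observations. If $u=h$, the last sum lies in $[0,L]$, which proves the claim about $\mathbb ED$.

We bound the variances of the three terms in (7.2) separately. The increment of the first term in (7.1) is
$$
u_z(y)+(\partial_zu(y))_z+\langle\zeta,\partial_zu(y)\rangle .
$$
Its variance is therefore at most $3\{L\,\mathbb E\|u(y)\|^2+n\,\mathbb E\|\partial_zu(y)\|^2+n\,\mathbb E\langle\zeta,\partial_zu(y)\rangle^2\}$.

For the second term, $\mathbb E\psi_1^2\le M\,\mathbb E\|u(y)\|^2$. Define $\psi_i'=\langle e_{z_i}-p,u(x-e_{z_1}-e_{z_2})\rangle$ for $i=1,2$. Integration over $z_1$ or $z_2$ shows that $\mathbb E\psi_1'\psi_2=\mathbb E\psi_1\psi_2'=\mathbb E\psi_1'\psi_2'=0$. Consequently,
$$
\mathbb E\psi_1\psi_2=\mathbb E(\psi_1-\psi_1')(\psi_2-\psi_2')\le\mathbb E(\psi_1-\psi_1')^2\le M\,\mathbb E\|\partial_zu(y')\|^2 .
$$
Thus $\mathbb E(\sum_i\psi_i)^2\le L\,\mathbb E\|u(y)\|^2+nL\,\mathbb E\|\partial_zu(y')\|^2$.

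Since $\|p\|^2\le M$, the third term has second moment at most $nL\,\mathbb E\|\partial_zu(y)\|^2$. $\square$

**Proof of Lemma 3.** First, let $h=\Pi$ and $u=\Pi x-\Pi\lambda$. Put
$$
\theta=(\Lambda^{3/2}/n)^{1/4}\to0,\qquad \mu=\Lambda/\theta^2,\qquad \tau=\sqrt\Lambda/\theta^3 .
$$
Eventually $\Lambda\le\mu<n$. We can then split $\mathbb N$ into at most $n/\mu$ consecutive intervals $I$, the last one infinite, with $\mu\le\lambda(I)\le3\mu$. Call $I$ good if all partial sums of $\xi$, started at the left end of $I$, are at most $\tau$ in absolute value. Call it bad otherwise.

Condition on $x(I)$ and apply the Dvoretzky–Kiefer–Wolfowitz inequality to the observations in $I$. Together with $\mathbb E\xi(I)^2\le\lambda(I)$, this shows that the supremum of the absolute partial sums has second moment at most $C\mu$. Hence $\mathbb P(I\text{ is bad})\le C\mu/\tau^2=C\theta^4$.

Define $\omega_j=\xi(I)\lambda_j/\lambda(I)$ on good intervals and $\omega_j=\xi_j$ on bad ones. By Lemma 7(ii), $\mathbb E\|\xi_I\|^4\le C\mu^2$. The Cauchy–Schwarz inequality gives
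$$
\mathbb E\|\omega\|^2\le\frac n\mu\,(L+C\mu\theta^2)\le Cn\theta^2 .
$$
All partial sums of $\xi-\omega$ are bounded by $2\tau$ in absolute value. The total variation of $u$ is at most $\|x\|_\infty+L$. By Lemma 6(ii) and summation by parts,
$$
\|u\|^2\le\langle\xi,u\rangle\le\|\omega\|\,\|u\|+2\tau(\|x\|_\infty+L).
$$
It follows that $\mathbb E\|u\|^2\le\mathbb E\|\omega\|^2+C\tau\Lambda\le Cn\theta=o(n)$.

Next, let $h=\mathrm{rear}$. Take an independent copy $x'$ of $x$ and put $\Delta=h(x)-h(x')$. For $m\ge1$ let $N_m=\#\{j:x_j\ge m\}$, and define $N_m'$ in the same way from $x'$. Then $\|\Delta\|_1=\sum_m|N_m-N_m'|$.

The indicators forming $N_m$ have nonpositive covariances, because the law of $x_j$ given $x_i$ is stochastically decreasing in $x_i$. Hence $\operatorname{Var}N_m\le\sum_j\mathbb P(x_j'<m\le x_j)$, and
$$
\sum_m\sqrt m\,\operatorname{Var}N_m\le\sum_j\mathbb E\big[\sqrt{x_j}\,|x_j-x_j'|\big]\le\sqrt2\,n .
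$$
Only values $m\le V:=\max(\|x\|_\infty,\|x'\|_\infty)$ contribute to $\|\Delta\|_1$, and $\sum_{m\le V}m^{-1/2}\le2\sqrt V$. The Cauchy–Schwarz inequality gives $\mathbb E\|\Delta\|_1\le C\Lambda^{1/4}\sqrt n$. Lemmas 6(ii) and 7(i) give $\mathbb E\|\Delta\|_4^4\le Cn\Lambda$. By Hölder's inequality,
$$
2\,\mathbb E\|h(x)-\bar h\|^2=\mathbb E\|\Delta\|^2\le(\mathbb E\|\Delta\|_1)^{2/3}(\mathbb E\|\Delta\|_4^4)^{1/3}\le Cn^{2/3}\Lambda^{1/2}=o(n).
$$

In both cases Lemma 2 now yields $0\le\mathbb ED\le L+\mathbb E\langle\xi,h(x)-\bar h\rangle=o(n)$. $\square$

**Proof of Lemma 4.** Here $L\le n^{2/3}$. For $h=\Pi$, apply Lemma 2 to $u=\Pi(\cdot)-\Pi(\lambda)$. We have $\|u(y)\|\le\|\zeta\|$ and $\|\partial_ju\|\le1$. Lemma 6(iv) gives
$$
\mathbb E\langle\zeta,\partial_zu(y)\rangle^2\le M\,\mathbb E\|\zeta^*\|^2\le CL .
$$
Thus $\operatorname{Var}D\le Cn(1+L)$.

For $h=\mathrm{rear}$ we truncate from below, in order to control ties among small counts. Let $\nu_j=\lfloor\lambda_j/2\rfloor$ if $\lambda_j\ge n^{1/3}$, and $\nu_j=0$ otherwise. Set
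$$
u_j(y)=\max\{h_j(y),\nu_j\}-\max\{h_j(\lambda),\nu_j\}.
$$
Again $\|u(y)\|\le\|\zeta\|$. With $J$ as in Lemma 6(v), $\partial_ju(y)=e_J\mathbf 1(y_j\ge\nu_J)$. Therefore $D_u=D$ unless $1\le x_j\le\nu_j$ for some $j$. By Chernoff's bound, this event has probability at most $n^{2/3}\exp(-n^{1/3}/8)$. Since $0\le D-D_u\le n$, we get $\|D-D_u\|_{\mathbb P}\le C$.

Let $\sigma_j=\mathbb P(\partial_zu(y)=e_j\mid y)$. Then
$$
\mathbb E\langle\zeta,\partial_zu(y)\rangle^2=\mathbb E\sum_j\zeta_j^2\sigma_j\le\Big(\sum_j\frac{\mathbb E\zeta_j^4}{\sqrt{1+\nu_j}}\Big)^{1/2}\Big(\mathbb E\sum_j\sqrt{1+\nu_j}\,\sigma_j^2\Big)^{1/2}.
$$
Since $(1+\lambda_j)/\sqrt{1+\nu_j}\le Cn^{1/3}$, the first factor is at most $Cn^{2/3}$. If $\partial_zu(y)=\partial_{z'}u(y)=e_j$, then $y_z=y_{z'}\ge\nu_j$. The square of the second factor is therefore at most
$$
\mathbb E\big[\sqrt{1+y_z}\,;\,y_z=y_{z'}\big]\le1+M\sqrt{1+L}\le C,
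$$
where we used Lemma 7(iii) on the event $z\ne z'$. Lemma 2 gives $\operatorname{Var}D_u\le Cn^{5/3}$. $\square$

**Proof of Lemma 5.** We compare $h$ with a map $h^0$ that treats each pair separately.

- If $h=\Pi$, then $h^0$ applies isotonic regression to each triple $(0,X_s,Y_s)$. We let $K_s$ be the three cells of this triple.
- If $h=\mathrm{rear}$, then $h^0$ places $\max(X_s,Y_s)$ and $\min(X_s,Y_s)$ in the cells $K_s=\{2s-2,2s-1\}$, and zeros outside these sets.

In both cases $h^0(\lambda)=h(\lambda)$, and $h^0$ is a contraction in every $\ell_r$, pair by pair. With $u=h-h^0$ we have $D=D_{h^0}+D_u$.

*Step 1: the separate pairs.* Write $D_{h^0}=\sum_sd_s$, where $0\le d_s\le T_s$ is the contribution of pair $s$. For the rearrangement, $d_s=Y_s\mathbf 1(X_s\ge Y_s)$. The isotonic regression of $(0,X_s,Y_s)$ is $(X_s/2,X_s/2,Y_s)$ if $U_s\ge0$, and is constant otherwise. So in the Grenander case $d_s=X_s/2+Y_s$ if $U_s\ge1$, and $d_s=T_s/3$ if $U_s\le-1$. In both cases,
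$$
\big|d_s-v_s\{\rho-1+\mathbf 1(U_s>0)\}\big|\le|X_s-\rho v_s|+|Y_s-v_s|+CL\,\mathbf 1(|U_s|<1).
$$
By the Berry–Esseen theorem, $\mathbb P(|U_s|<1\mid T)$ and $|\mathbb P(U_s>0\mid T)-1/2|$ are at most $C(1+T_s)^{-1/2}$. Also $\mathbb E(1+T_s)^{-1}\le C/L$. By Minkowski's inequality, $D_{h^0}-H$ differs from a constant by a variable of $\|\cdot\|_{\mathbb P}$-norm at most
$$
CkL^{3/4}\asymp\eta^{1/4}\sqrt{nL}.
$$
As $\mathbb EH=0$, it remains to prove that $\operatorname{Var}D_u=o(nL)$.

*Step 2: different pairs rarely interact.* Let $\gamma=v_1/(2k)\asymp L/k$. This is the spacing of the $v_s$, and it tends to infinity. Call pair $s$ isolated for $y$ if
$$
|y_j-\lambda_j|+1\le\tfrac14\gamma(1+|t-s|)\quad\text{for every $t$ and both cells $j$ of pair $t$.}
$$
By Chebyshev's inequality and a sum over $t$, this fails with probability at most $CL/\gamma^2\le C\eta$. The same holds for $y'$.

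Suppose that pair $s$ is isolated. Let $\tilde y$ be $y$ or $y+e_j$, with $j$ in pair $s$. The entries of $h^0(\tilde y)$ on $K_s$ are within $\gamma/4$ of $v_s$. Its entries on $K_t$ are at least $v_s+\gamma/2$ for $t<s$, and at most $v_s-\gamma/2$ for $t>s$. Now $h(\tilde y)$ is obtained from $h^0(\tilde y)$ by further sorting, or by further pooling of adjacent violators. Neither operation affects $K_s$, so $u(\tilde y)$ vanishes on $K_s$.

The probability vectors $\partial_jh(y)$ and $\partial_jh^0(y)$ thus agree on $K_s$, which carries all the mass of the latter. Hence $\partial_ju(y)=0$.

*Step 3: the terms in Lemma 2.* Let $\mathcal E$ be the event that the pair containing $z$ is not isolated for $y$, so that $\mathbb P(\mathcal E)\le C\eta$. By Step 2,
$$
\mathbb E\big[\|\partial_zu(y)\|^2+\|\partial_zu(y')\|^2\big]\le C\eta .
$$
The expected number of nonzero entries of $u(y)$ is at most $Ck\eta$, and $\|u(y)\|_4\le2\|\zeta\|_4$. Since $\mathbb E\|\zeta\|_4^4\le CnL$, the Cauchy–Schwarz inequality gives
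$$
\mathbb E\|u(y)\|^2\le C(k\eta\cdot nL)^{1/2}\le C\sqrt\eta\,n .
$$

Finally, we show that $\mathbb E\langle\zeta,\partial_zu(y)\rangle^2=o(L)$. If $h=\Pi$, then Lemma 6(iv), applied also to single triples, gives $|\langle\zeta,\partial_zu(y)\rangle|\le2\zeta_z^*\mathbf 1_{\mathcal E}$. Further, $\mathbb E(\zeta_z^*)^4\le CM\,\mathbb E\|\zeta\|_4^4\le CL^2$. The required expectation is therefore at most $C\sqrt\eta\,L$.

If $h=\mathrm{rear}$ and $z$ belongs to pair $s$, then $|\langle\zeta,\partial_zh^0(y)\rangle|\le|\zeta_{2s-1}|$. This has fourth moment at most $CL^2$, so the part coming from $h^0$ contributes at most $C\sqrt\eta\,L$ on $\mathcal E$.

For the part coming from $h$, put $\sigma_j=\mathbb P(\mathcal E,\ \partial_zh(y)=e_j\mid y)$. By Lemma 7(iii), two distinct cells in the support of $p$ have equal counts with probability at most $CL^{-1/2}$. Therefore
$$
\mathbb E\sum_j\sigma_j^2\le\mathbb P(\mathcal E,\ y_z=y_{z'})\le M\,\mathbb P(\mathcal E)+CL^{-1/2}\le C\sqrt\eta/k ,
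$$
and
$$
\mathbb E\big[\langle\zeta,\partial_zh(y)\rangle^2;\mathcal E\big]=\mathbb E\sum_j\zeta_j^2\sigma_j\le C(nL\sqrt\eta/k)^{1/2}\le C\eta^{1/4}L .
$$
Lemma 2 now gives $\operatorname{Var}D_u\le C\eta^{1/4}nL$, as required. $\square$

## References

[1] Alam, K. (1979). Estimation of multinomial probabilities. *Ann. Statist.* **7**, 282–283.

[2] Bakhitov, E. (2020). Frequentist shrinkage under inequality constraints. arXiv:2001.10586.

[3] Bellec, P. C. and Zhang, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Statist.* **49**. arXiv:1811.04121.

[4] Bhattacharya, R. and Oliver, R. (2019). Superiority of Bayes estimators over the MLE in high dimensional multinomial models and its implication for nonparametric Bayes theory. arXiv:1910.02316.

[5] Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Statist.* **42**, 855–903.

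[6] Devroye, L. and Wagner, T. J. (1979). Distribution-free inequalities for the deleted and holdout error estimates. *IEEE Trans. Inform. Theory* **25**, 202–207.

[7] Fienberg, S. E. and Holland, P. W. (1973). Simultaneous estimation of multinomial cell probabilities. *J. Amer. Statist. Assoc.* **68**, 683–691.

[8] Hansen, B. E. (2016). Efficient shrinkage in parametric models. *J. Econometrics* **190**, 115–132.

[9] Jankowski, H. K. and Wellner, J. A. (2009). Estimation of a discrete monotone distribution. *Electron. J. Stat.* **3**, 1567–1605.

[10] Johnson, B. McK. (1971). On the admissible estimators for certain fixed sample binomial problems. *Ann. Math. Statist.* **42**, 1579–1587.

[11] Meyer, M. and Woodroofe, M. (2000). On the degrees of freedom in shape-restricted regression. *Ann. Statist.* **28**, 1083–1104.

[12] Olkin, I. and Sobel, M. (1979). Admissible and minimax estimation for the multinomial distribution and for $k$ independent binomial distributions. *Ann. Statist.* **7**, 284–290.

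[13] Pastukhov, V. (2022). Stacked Grenander and rearrangement estimators of a discrete distribution. *Electron. J. Stat.* **16**. arXiv:2106.00560.

[14] Pastukhov, V. (2022). Grenander–Stone estimator: stacked constrained estimation of a discrete distribution over a general directed acyclic graph. arXiv:2210.10395.

[15] Robertson, T., Wright, F. T. and Dykstra, R. L. (1988). *Order Restricted Statistical Inference.* Wiley.

[16] Rogers, W. H. and Wagner, T. J. (1978). A finite sample distribution-free performance bound for local discrimination rules. *Ann. Statist.* **6**, 506–514.

[17] Stone, M. (1974). Cross-validation and multinomial prediction. *Biometrika* **61**, 509–515.

[18] Tibshirani, R. J. and Rosset, S. (2019). Excess optimism: how biased is the apparent error of an estimator tuned by SURE? *J. Amer. Statist. Assoc.* **114**. arXiv:1612.09415.
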